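# Feedback and the Stability of Scheduled Traffic at Critical Loading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a single server queue with deterministic service times, whose customers are booked by a scheduler that observes past arrivals. Each customer arrives a random time after she is booked, or not at all. These perturbations are i.i.d. and non-negative, with distribution function $F$, and have finite mean given that the customer comes. For equally spaced bookings, Araman and Glynn showed that stability at critical loading requires bounded lateness. We prove that some feedback schedule is stable at critical loading if and only if the perturbations are bounded or $\int_0^1\log^*(1/F(x))\,dx<\infty$, where $\log^*$ is the inverse of the tower function. We also find the least mean workload compatible with utilization $\rho$, up to an additive constant that does not depend on $\rho$. If the least possible perturbation is $\tau>0$, bounded lateness remains necessary for stability. Under mild lower bounds on the two tails of $F$, the least mean workload is then $\tau\log^*(1/(1-\rho))+O(1)$.

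## 1 Introduction

We study a single server queue whose appointment schedule may react to the arrivals seen so far. Customer $k$ is booked at time $a_k$ and arrives at time $a_k+\xi_k$. The random variable (rv) $\xi_k$ is her perturbation, and includes any notice that she is given. When the $a_k$'s are equally spaced and the service times are deterministic, this is the $S/D/1$ queue.

Feedback of this kind is available in many appointment systems. A clinic whose patients have failed to appear can, for instance, call in others from a waiting list. Doing so protects the server against idleness, but creates congestion when the late patients and their replacements all turn up. We ask how much can be gained in this way.

Araman and Glynn (2022) proved that, for i.i.d. perturbations with finite mean, the critically loaded $S/D/1$ queue is stable exactly when the perturbations are bounded above. For Pareto-like perturbations with finite mean, Araman et al. (2022) found that the steady-state workload at utilization $\rho$ has order $\log\frac1{1-\rho}\big/\log\log\frac1{1-\rho}$. Schedules fixed in advance have been optimized asymptotically by Armony et al. (2017) under no-shows, and by Lipscomb et al. (2024) under unpunctuality. Mahes et al. (2021) choose each appointment time using the current state of the queue. Closest to our model are the agent invitation system of Pang and Stolyar (2016) and the inventory system with i.i.d. lead times of Stolyar and Wang (2018). The latter paper shows that, with exponential lead times, feedback beats a constant base stock policy by an unbounded factor as the demand rate grows. Our regime is different, since we fix the perturbation law and send the idle fraction to zero.

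We choose the time unit so that each service time equals 1. Throughout, the $\xi_k$'s are i.i.d. with values in $[0,\infty]$, where $\infty$ represents a no-show. We write $F(x)=\mathbb P(\xi_1\le x)$ and $\bar F=1-F$, and assume that
$$q=\mathbb P(\xi_1<\infty)>0,\qquad \mu=\mathbb E[\xi_1;\xi_1<\infty]<\infty .$$
Non-negativity means that nobody arrives before being booked. It excludes the unbounded earliness that is allowed in Araman and Glynn (2022). Bookings cannot be cancelled.

Let $U$ be uniform on $[0,1]$ and independent of the $\xi_k$'s. A *schedule* is a non-decreasing sequence $a_k=a_k(U,\xi_1,\dots,\xi_{k-1})\in[0,\infty]$ with $a_k\to\infty$ a.s. The functions $a_k$ are measurable, are defined for all perturbation values in $[0,\infty]$, and are non-anticipating in the following sense.

> **(NA)** For each $t$, the bookings made in $[0,t]$ do not change if the perturbations of the customers with $a_k+\xi_k>t$ are replaced by any values $\xi_k'$ with $a_k+\xi_k'>t$.

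So the scheduler knows who has arrived and when, and may randomize.

Let $A(t)$ and $N(t)$ count the bookings and the arrivals in $[0,t]$. The system starts empty, so the cumulative idle time and the workload are
$$I(t)=\sup_{0\le s\le t}(s-N(s))^+,\qquad W(t)=N(t)-t+I(t).$$
The *utilization* of a schedule is $1-\limsup_{T\to\infty}\mathbb EI(T)/T$. We call a schedule *critical* if its utilization is 1, as happens whenever $N(t)/t\to1$ a.s. We call it *stable* if $W(t)\Rightarrow W(\infty)$ for a finite-valued rv $W(\infty)$. For $0<\rho<1$, put
$$w(\rho)=\inf\ \limsup_{T\to\infty}\frac1T\int_0^T\mathbb EW(t)\,dt,$$
where the infimum is over all schedules with utilization at least $\rho$.

Our answers involve the tower $M_0=1$, $M_{i+1}=2^{M_i}$, and its inverse $\log^*y=\min\{i\ge0:M_i\ge y\}$, with $\log^*\infty=\infty$. Theorem 1 shows that a stable critical schedule exists if and only if $\xi_1$ is bounded or
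$$\int_0^1\log^*\frac1{F(x)}\,dx<\infty. \tag{1.1}$$
Thus feedback removes the bounded lateness condition for exponential or lognormal perturbations. It cannot do so once a positive minimum notice is imposed, however short.

To describe $w(\rho)$, define the lower and upper quantiles
$$\ell_i=\inf\{x\ge0:F(x)\ge q/M_i\}\quad(i\ge1),\qquad r_i=\inf\{x\ge0:\bar F(x)\le1/M_i\}\quad(i\ge0).$$
Each $\ell_i$ is finite and $r_0=0$, while $r_i$ may be infinite. Put
$$\Psi(n)=\min_{0\le m\le n}\Big(r_m+\sum_{i=m+1}^n\ell_i\Big). \tag{1.2}$$
Theorem 2 shows that $w(\rho)=\Psi(\log^*\frac1{1-\rho})+O(1)$, with no regularity condition on $F$. Theorem 3 shows that if $\xi_1$ is unbounded and $F(0)=0$, the limiting workload of a stable critical schedule has no exponential moment.

The tower has a simple origin. A batch of $b$ customers is entirely late with a probability that is exponentially small in $b$. On that event the scheduler can afford an exponentially larger batch, but it must first wait to see whether the event occurs. Escalation of this type is known in parallel computing. In particular, Lenzen and Wattenhofer (2011) obtain $\log^*$ upper and lower bounds on the number of rounds in randomized load balancing. Also, (1.1) is equivalent to $\sum_i\ell_i<\infty$, which has the form of the explosion criterion of Amini et al. (2013) for heavy-tailed branching random walks. Our proofs do not use results from either paper.

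## 2 The Main Results

We first prove a lower bound that holds for all schedules, and then construct schedules that match it. Constants denoted by $C$ depend only on $F$, and those denoted by $C_p$ only on $F$ and $p$. We begin with some properties of $\Psi$.

**Proposition 1.** *We have $\Psi(1)=\ell_1$ and, for $n\ge1$,*
$$\Psi(n)\le r_n,\qquad 0\le\Psi(n)-\Psi(n-1)\le\ell_n\le\ell_1. \tag{2.1}$$
*Condition (1.1) holds if and only if $\sum_i\ell_i<\infty$. The function $\Psi$ is bounded if and only if $\xi_1$ is bounded or (1.1) holds.*

**Proof:** The $\ell_i$'s are non-increasing, the $r_i$'s are non-decreasing, and $r_1\ge\ell_1$. The first assertion therefore follows from the recursion $\Psi(n)=\min(r_n,\Psi(n-1)+\ell_n)$, with $\Psi(0)=0$.

For $x\ge0$, we have $x<\ell_i$ if and only if $M_i<q/F(x)$. Hence
$$\sum_{i\ge1}\ell_i=\int_0^{\infty}\Big(\log^*\frac q{F(x)}-1\Big)^+dx.$$
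The integrand is non-increasing, vanishes for $x\ge\ell_1$, and is within a constant of $\log^*(1/F(x))$. This gives the second assertion.

Finally, $\Psi(n)\le\min(r_n,\sum_{i\le n}\ell_i)$, while $\Psi(n)\ge\min(r_m,\sum_{i=m}^n\ell_i)$ for $1\le m\le n$. Since $(r_m)$ is bounded exactly when $\xi_1$ is, the third assertion follows. ∎

Let $L(t)$ be the number of customers with $a_k\le t<a_k+\xi_k<\infty$, and put $X(t)=W(t)+L(t)$. This is all the work that the server would have left to do if nobody were booked after time $t$.

Fix $t$ and put $\nu=A(t)$. Since $\{\nu\le k\}=\{a_{k+1}>t\}$, the rv $\nu$ is a finite stopping time for the filtration $\sigma(U,\xi_1,\dots,\xi_k)$. Let $\mathcal H_t$ be the stopped $\sigma$-field. Then $X(t)$ is $\mathcal H_t$-measurable, and $\xi_{\nu+1},\xi_{\nu+2},\dots$ are i.i.d. copies of $\xi_1$, independent of $\mathcal H_t$. The $\mathcal H_t$-measurable rv's
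$$s_k=a_{\nu+k}(U,\xi_1,\dots,\xi_\nu,\infty,\dots,\infty)-t,\qquad k\ge1,$$
satisfy $0<s_1\le s_2\le\cdots\le\infty$. They record what the scheduler will do as long as nobody booked after $t$ has arrived.

For a finite $\mathcal H_t$-measurable $s$, let
$$G_k(s)=\{\xi_{\nu+j}>s-s_j\text{ for all }1\le j<k\}.$$
Then
$$\mathbb P(G_k(s)\mid\mathcal H_t)=\prod_{j<k}\bar F(s-s_j), \tag{2.2}$$
where $\bar F=1$ on $[-\infty,0)$.

**Proposition 2.** *(a) If $s_k<\infty$ and $G_k(s_k)$ occurs, then $a_{\nu+j}=t+s_j$ for all $j\le k$.*

*(b) If $X(t)+1\le s<s_k$ and $G_k(s)$ occurs, then $I(t+s)-I(t)\ge1$.*

**Proof:** Start from the perturbation sequence $(\xi_1,\dots,\xi_\nu,\infty,\infty,\dots)$. For (a), restore the true values of $\xi_{\nu+1},\dots,\xi_{\nu+k-1}$. By (NA) at time $t+s_k$, this leaves $a_{\nu+1},\dots,a_{\nu+k}$ unchanged. These booking times do not depend on the later coordinates.

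For (b), restore all the true values and apply (NA) at time $t+s$. The true bookings in $(t,t+s]$ are those with $s_j\le s$, all of which have $j<k$. None of these customers arrives by $t+s$. So at most $X(t)$ units of work are done in $[t,t+s]$. ∎

We write $\langle f(t)\rangle=\limsup_{T\to\infty}T^{-1}\int_0^Tf(t)\,dt$. The next result limits how often a schedule can book many customers when the workload is small.

**Proposition 3.** *For every schedule, all $x,y,d\ge0$ and all $k\ge1$,*
$$\big\langle\mathbb P\big(W(t)\le x,\ A(t+d)-A(t)\ge k\big)\big\rangle\le\frac{2d}{qk}, \tag{2.3}$$
$$\big\langle\mathbb E[\min(L(t),y);\,W(t)\le x]\big\rangle\le\frac{2\mu}q. \tag{2.4}$$

**Proof:** Let $\sigma_T=\sup\{t\in[0,T]:W(t)\le x\}$, with $\sup\emptyset=0$. Then $N(s)\le T+x$ for $s<\sigma_T$. Put $u_T=\sigma_T-\ell_1-1$ and $K_T=A(u_T)$, where $A=0$ at negative times. Each of the first $K_T$ customers with $\xi_j\le\ell_1$ arrives before $\sigma_T$, so
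$$\sum_{j\le K_T}\mathbf 1(\xi_j\le\ell_1)\le T+x.$$
Since $F(\ell_1)\ge q/2$, the strong law gives $\limsup_T K_T/T\le2/q$ a.s. Moreover,
$$\int_0^{(u_T-d)^+}(A(t+d)-A(t))\,dt\le dK_T,\qquad\int_0^{u_T^+}L(t)\,dt\le\sum_{j\le K_T}\xi_j\mathbf 1(\xi_j<\infty).$$
The rv's averaged in (2.3) and (2.4) are bounded, and vanish for $t\in(\sigma_T,T]$. The last display and the strong law therefore give both bounds for the pathwise upper time averages, almost surely. Fatou's lemma for bounded rv's transfers them to expectations. ∎

We can now prove the lower bound.

**Proposition 4.** *For every $n\ge0$, every schedule with utilization at least $1-1/M_n$ satisfies*
$$\big\langle\mathbb E(\Psi(n)-W(t))^+\big\rangle\le C.$$

**Proof:** We may assume that $n\ge5$. Fix $j$ with $4\le j<n$. For $i\ge j$, put
$$y_i=\Psi(i)-\Psi(j),\qquad k_i=\sqrt{M_i}.$$
Each $k_i$ is an integer. Since $\Psi(j)\ge\ell_1$, (2.1) shows that for $i>j$,
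$$y_i\le r_{i-1},\qquad y_i-y_{i-1}\le\ell_i,\qquad y_i\le i\ell_1.$$

We claim that for $i>j$,
$$s_{k_{i-1}}\ge y_{i-1}\ \text{ and }\ s<y_i\quad\Longrightarrow\quad\mathbb P(G_{k_i}(s)\mid\mathcal H_t)\ge\tfrac12M_i^{-1/4}. \tag{2.5}$$
Consider the factors $\bar F(s-s_g)$ in (2.2). If $g<k_{i-1}$, then $s-s_g<r_{i-1}$, and the factor is at least $1/M_{i-1}$. If $k_{i-1}\le g<k_i$, then $s-s_g<\ell_i$, and the factor is at least $1-1/M_i$. The product is therefore at least
$$M_{i-1}^{-k_{i-1}}\Big(1-\frac{k_i}{M_i}\Big)\ge\tfrac12\,2^{-M_{i-2}\sqrt{M_{i-1}}}\ge\tfrac12\,2^{-M_{i-1}/4}=\tfrac12M_i^{-1/4}.$$
Here we used $4M_{i-2}\le\sqrt{M_{i-1}}$, which holds because $M_{i-2}\ge16$. This proves (2.5).

Now split the event $B(t)=\{X(t)<y_n-1\}$ into $\mathcal H_t$-measurable pieces. For $j<i\le n$, let $B_i(t)$ be the part on which $i$ is the smallest index above $j$ with $s_{k_i}<y_i$. Let $B_*(t)$ be the remainder. Note that $s_{k_j}\ge y_j=0$ always holds.

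On $B_i(t)$, apply (2.5) with $s=s_{k_i}$, together with Proposition 2(a). With conditional probability at least $\frac12M_i^{-1/4}$, we have $A(t+y_i)-A(t)\ge k_i$. Since $W(t)\le y_n$ on $B(t)$, (2.3) yields
$$\langle\mathbb P(B_i(t))\rangle\le2M_i^{1/4}\,\frac{2y_i}{qk_i}=\frac4q\,y_iM_i^{-1/4}.$$

On $B_*(t)$, take $s=X(t)+1$, so that $s<y_n\le s_{k_n}$. By (2.5) and Proposition 2(b), we have $I(t+y_n)-I(t)\ge1$ with conditional probability at least $\frac12M_n^{-1/4}$. Also $\int_0^T(I(t+y_n)-I(t))\,dt\le y_nI(T+y_n)$. The assumption on the utilization then yields
$$\langle\mathbb P(B_*(t))\rangle\le2M_n^{1/4}\,y_n/M_n.$$

Adding these bounds, we obtain
$$\big\langle\mathbb P\big(X(t)<\Psi(n)-\Psi(j)-1\big)\big\rangle\le\frac{6\ell_1}q\sum_{i>j}iM_i^{-1/4}. \tag{2.6}$$
The right-hand side is summable in $j$. By (2.1),
$$(\Psi(n)-X(t))^+\le1+\Psi(4)+\ell_1\sum_{j=4}^{n-1}\mathbf 1\big(X(t)<\Psi(n)-\Psi(j)-1\big),$$
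so $\langle\mathbb E(\Psi(n)-X(t))^+\rangle\le C$. Finally,
$$(\Psi(n)-W(t))^+\le(\Psi(n)-X(t))^++\min(L(t),\Psi(n))\,\mathbf 1(W(t)\le\Psi(n)),$$
and (2.4) completes the proof. ∎

We next construct schedules that attain this bound.

**Proposition 5.** *(a) For each $n\ge1$, there is a schedule with utilization at least $1-1/M_{n+1}$ such that, for all integers $p\ge1$,*
$$\sup_{t\ge0}\mathbb E\big[((W(t)-\Psi(n))^+)^p\big]\le C_p.$$

*(b) If (1.1) holds, there is a schedule for which $I(\infty)$ is a bounded rv and $\sup_t\mathbb EW(t)^p<\infty$ for all $p\ge1$.*

**Proof:** We first describe a *campaign*, whose purpose is to produce at least one arrival by a fixed deadline. For (a), let $m$ attain the minimum in (1.2). Comparison with $m=0$ shows that $r_m\le m\ell_1$. For (b), take $m=0$ and $n=\infty$. In both cases put $m_0=\max(m-1,1)$.

The campaign books one customer and waits $r_m+1$ time units. Then, for $i=m_0,\dots,n$ in turn, it books a batch of $b_i=\lceil M_i^3/q\rceil$ customers and waits $\ell_i+2^{-i}$ time units. It stops booking as soon as one of its own customers arrives.

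Let $d$ be the sum of all these waits. In (a), $d\le\Psi(n)+2\ell_1+2$. In (b), $d<\infty$ by Proposition 1. In (a), if none of its customers has arrived by time $d$, we credit the campaign with one *fictitious* arrival at time $d$. We regard this as a batch $n+1$, of size $b_{n+1}=1$ and with zero perturbation.

Let $R_i$ be the event that batch $i$ is booked, and let $t_i$ be its booking time, measured from the start of the campaign. Then
$$t_i\le(i+1)\ell_1+2,\qquad\text{and}\qquad\mathbb P(R_i)\le M_i^{-M_{i-1}}\ \text{ for }i\ge2. \tag{2.7}$$
To check the second bound for $i>m_0$, note that all of batch $i-1$ must be late. This has probability at most
$$(1-q/M_{i-1})^{b_{i-1}}\le2^{-M_{i-1}^2}=M_i^{-M_{i-1}}.$$
For $i=m_0\ge2$, the first customer must be late. This has probability at most $1/M_m=2^{-M_i}\le2^{-M_{i-1}^2}$. In both (a) and (b), it follows that a campaign a.s. books finitely many customers and produces a real or fictitious arrival by time $d$.

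Let $Z(j)$ be the number of real or fictitious arrivals that a campaign produces at times in $[j,\infty)$. Let $Z_i(j)$ be the contribution of batch $i$. We have $Z_i(j)\le b_i$, and $R_i$ is independent of the perturbations in batch $i$. Hence
$$\sum_{j\ge0}\mathbb EZ_i(j)^p\le b_i^{p-1}\,\mathbb E\sum_{j\ge0}Z_i(j)\le b_i^p\,\mathbb P(R_i)\,(1+t_i+\mu).$$
The corresponding sum for the first customer is at most $1+\mu$. Since $\sum_i iM_i^{3-M_{i-1}/p}<\infty$, Minkowski's inequality and (2.7) give
$$\sum_{j\ge0}\mathbb EZ(j)^p\le C_p, \tag{2.8}$$
uniformly in $m$ and $n$.

We now define the schedule. Call time $U+j$ *epoch $j$*, for $j\ge0$, and let $\tilde N(t)$ count the real and fictitious arrivals in $[0,t]$. The rule is:

> Launch a new campaign at epoch $j$ if and only if $\tilde N((U+j)-)\le j$.

This rule uses only observed arrivals, so (NA) holds. No decision involves the perturbation of a customer who has not yet been booked. We may therefore give each epoch its own independent supply of perturbations, and regard its campaign as defined whether or not it is launched. These campaigns are i.i.d. and independent of $U$.

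Given $j$, let $g\le j$ be the last epoch without a launch, with $g=-1$ if there is none. At least $g+1$ arrivals precede epoch $g$. Each of the campaigns $g+1,\dots,j$ adds another by time $U+j+d$. Thus $\tilde N(U+j+d)\ge j+1$ for all $j$, and hence
$$t-\tilde N(t)\le d+1\qquad\text{for all }t\ge0. \tag{2.9}$$
It follows that $I(t)$ is at most $d+1$ plus the number of fictitious arrivals by time $t$. In (a), (2.7) then gives $\mathbb EI(t)\le d+1+(t+1)/M_{n+1}$. In (b), we get $I(\infty)\le d+1$.

It remains to bound the workload. Let $Z^{(i)}$ be the copy of $Z$ belonging to epoch $i$, and put
$$Y_g=\sum_{i=0}^gZ^{(i)}(g-i),\qquad\Gamma_j=\max_{0\le g\le j}\big(Y_g-(j-g)\big).$$
Suppose that $g$ is the last epoch up to $j$ with a launch. Such an epoch exists, because epoch 0 has a launch. At most $g$ arrivals precede epoch $g$. So the campaigns launched up to epoch $j$ produce in total at most
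$$g+Y_g\le j+\Gamma_j \tag{2.10}$$
arrivals. Adding the fictitious customers can only increase the workload. Thus (2.9) and (2.10) give
$$W(t)\le d+1+\Gamma_j\qquad\text{for }U+j\le t<U+j+1.$$

The rv $Y_g$ is a sum of independent non-negative terms. Expanding its $p$-th power and using (2.8), we find that
$$\mathbb EY_g^p\le\sum_{\pi}\ \prod_{D\in\pi}\ \sum_{j\ge0}\mathbb EZ(j)^{|D|}\le C_p,$$
where $\pi$ ranges over the partitions of $\{1,\dots,p\}$. Hence $\mathbb P(\Gamma_j>x)\le C_p\sum_{i\ge0}(x+i)^{-p}$ for $x\ge1$ and every $p$. All moments of $\Gamma_j$ are therefore bounded uniformly in $j$, $m$ and $n$, which proves both parts. ∎

We are now ready for the stability criterion.

**Theorem 1.** *Under the assumptions of Section 1, a stable critical schedule exists if and only if $\xi_1$ is a bounded rv or (1.1) holds.*

*When one exists, it can be chosen so that $I(\infty)$ is bounded and $W(\infty)$ has moments of all orders. Otherwise, every critical schedule satisfies*
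$$\frac1T\int_0^T\mathbb P(W(t)\le x)\,dt\to0$$
*as $T\to\infty$, for every $x$.*

**Proof:** Suppose that $\xi_1$ is unbounded and (1.1) fails. Then $\Psi(n)\to\infty$ by Proposition 1. Proposition 4 applies to a critical schedule for every $n$. It gives $\langle\mathbb P(W(t)\le x)\rangle\le C/(\Psi(n)-x)$ for all large $n$, and the right-hand side tends to 0.

For the converse, use the schedule $a_k=U+k-1$ if $\xi_1$ is bounded, and that of Proposition 5(b) otherwise. In both cases $H(s)=N(U+s)-s$ defines a process that is independent of $U$. We will verify that

1. $\sup_{s\ge0}(-H(s))^+$ is a.s. equal to a finite constant $\kappa$;
2. for each $v\in[0,1)$, $H(j+v)$ has a finite-valued weak limit as the integer $j\to\infty$.

These two facts suffice. The first gives $I(\infty)=U+\kappa$, so that $W(t)-H(t-U)\to\kappa$ a.s. The fractional part of $t-U$ is uniform, so the second fact and bounded convergence show that $H(t-U)$ converges weakly.

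The bounded case is essentially that of Araman and Glynn (2022). Let $b$ be the essential supremum of $\xi_1$. Then $-b\le H\le1$, so $W$ is bounded. If $0\le b'<b$, there is a.s. a $j$ for which the customers booked at epochs $j,\dots,j+\lceil b\rceil$ all have perturbations above $b'$. For this $j$ we have $-H(j+b')\ge b'$. So the first fact holds with $\kappa=b$. The second holds because the law of $H(j+v)$ is the same for all $j\ge b$.

Now consider the schedule of Proposition 5(b). Call epoch $j$ a *regeneration* if the campaigns launched before it produce exactly $j$ arrivals in total, all before time $U+j$. This event is determined by campaigns $0,\dots,j-1$. When it occurs, $H(j+\cdot)$ is the same function of campaigns $j,j+1,\dots$ as $H$ is of campaigns $0,1,\dots$. The regenerations thus form a possibly terminating renewal process, which starts at epoch 0.

Let $S_j$ be the total number of arrivals produced by the campaigns launched before epoch $j$, minus $j$. If there is a launch at epoch $j$, then $S_{j+1}\ge S_j$. If there is none, then $S_j\ge1$ and $S_{j+1}=S_j-1$. Hence $S_j\ge0$, and (2.10) shows that $(S_j)$ is tight. By tightness and (2.8), there is an integer $b\ge1$ such that, for every $j$, the following event has probability at least $1/2$: $S_j\le b$, and all arrivals from campaigns $0,\dots,j-1$ precede epoch $j+b$.

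Call a campaign *prompt* if its first customer has a perturbation below 1, in which case it books nobody else. This has probability $\gamma=\mathbb P(\xi_1<1)$, which is positive because $\ell_i\to0$. Suppose that the event just described occurs and that campaigns $j,\dots,j+2b-1$ are prompt. Then $S_i$ is non-increasing for $j\le i\le j+2b$. For $j+b\le i\le j+2b$ we also have $S_i=N((U+i)-)-i$. In that range, $S_i$ therefore falls by one per epoch until it reaches 0, where it stays. So epoch $j+2b$ is a regeneration with probability at least $\gamma^{2b}/2$, for every $j$.

The renewal process is consequently non-terminating and aperiodic, and its cycles have finite mean. The second fact now follows from the discrete renewal theorem. The first follows from (2.9), since the supremum is taken over infinitely many i.i.d. cycles. The moments of $W(\infty)$ are finite by Proposition 5(b) and Fatou's lemma. ∎

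The same two propositions determine the optimal workload in heavy traffic.

**Theorem 2.** *Under the assumptions of Section 1, there is a constant $C$, depending only on $F$, such that for all $0<\rho<1$,*
$$\Big|\,w(\rho)-\Psi\Big(\log^*\frac1{1-\rho}\Big)\Big|\le C.$$

**Proof:** Put $n=\log^*\frac1{1-\rho}$. Then $n\ge1$ and $1/M_n\le1-\rho<1/M_{n-1}$. Proposition 5(a) gives $w(\rho)\le\Psi(n)+C$. Proposition 4 and (2.1) give $w(\rho)\ge\Psi(n-1)-C\ge\Psi(n)-\ell_1-C$. ∎

**Corollary 1.** *Let $\tau=\inf\{x:F(x)>0\}$. Then $w(\rho)\le(\tau+o(1))\log^*\frac1{1-\rho}$ as $\rho\uparrow1$. Suppose in addition that, for some $c>0$, we have $\bar F(x)\ge\exp(-x^c)$ for all large $x$ and $F(\tau+x)\ge\exp(-x^{-c})$ for all small $x>0$. Then*
$$w(\rho)=\tau\log^*\frac1{1-\rho}+O(1).$$

**Proof:** The first claim holds because $\Psi(n)\le\sum_{i\le n}\ell_i$ and $\ell_i\downarrow\tau$. Under the additional conditions, for all large $i$,
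$$\tau\le\ell_i\le\tau+(\log M_i)^{-1/c},\qquad r_i\ge(\log M_i)^{1/c}\ge\tau i.$$
Since $\sum_{i\ge1}(\log M_i)^{-1/c}<\infty$, (1.2) gives $\Psi(n)=\tau n+O(1)$. ∎

Corollary 1 covers exponential, gamma, Weibull, lognormal and Pareto laws, shifted so that their support begins at $\tau$. It also covers customers who arrive exactly $\tau$ after booking with probability $q\in(0,1)$ and otherwise never come.

Other growth rates occur as well. Let $F$ be continuous and strictly increasing on $[0,\infty)$, with an exponential right tail and with $F(1/i)=1/M_i$ for $i\ge1$. Then $\ell_i=1/i$, and Theorem 2 gives $w(\rho)=\log\log^*\frac1{1-\rho}+O(1)$. So $\tau=0$ is not by itself sufficient for stability.

Our last result shows that the moment bound in Theorem 1 cannot in general be made exponential.

**Theorem 3.** *Suppose, in addition to the assumptions of Section 1, that $\xi_1$ is unbounded and $F(0)=0$. Then every stable critical schedule has $\mathbb E\exp(\theta W(\infty))=\infty$ for all $\theta>0$.*

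**Proof:** By stability and (2.4), there is an $x$ such that the time average of $\mathbb P(X(t)\le x)$ has lower limit at least $1/2$. Put $d=x+1$ and $\eta=\theta q/30$. Choose $\delta>0$ with $F(\delta)\le q/4$ and $\bar F(\delta)\ge e^{-\eta}$. Choose an integer $\lambda\ge2$ with $\bar F(d)\ge e^{-\eta\lambda}$. Let $J=\lceil d/\delta\rceil$. For a large integer $k$, now put $k_i=\lambda^ik$ for $0\le i\le J$.

On $\{X(t)\le x,\ s_{k_J}>d\}$, Proposition 2(b) shows that $I(t+d)-I(t)\ge1$ with conditional probability at least $\bar F(d)^{k_J}>0$. Since the schedule is critical, the probability of this event has time average zero. The time average of $\mathbb P(s_{k_J}\le d)$ therefore has lower limit at least $1/2$.

On $\{s_{k_J}\le d\}$, let $i\in\{1,\dots,J\}$ be the first index with $s_{k_i}-s_{k_{i-1}}\le\delta$. By (2.2),
$$\mathbb P\big(G_{k_i}(s_{k_i})\mid\mathcal H_t\big)\ge\bar F(d)^{k_{i-1}}\bar F(\delta)^{k_i}\ge e^{-2\eta k_i}.$$
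On this event, the customers $\nu+j$ with $k_{i-1}\le j<k_i$ are booked in $(t,t+d]$. There are at least $k_i/2$ of them. Given the event and $\mathcal H_t$, their perturbations are independent, and each is at most $\ell_1$ with probability at least $F(\ell_1)-F(\delta)\ge q/4$. For large $k$, Chebyshev's inequality then gives
$$W(t+d+\ell_1)\ge qk_i/10-d-\ell_1$$
with conditional probability at least $1/2$.

Let $f(z)=\exp(\theta\min(z,k_J))$. Because $\theta q/10=3\eta$, we have shown that
$$\mathbb Ef(W(t+d+\ell_1))\ge\tfrac12\,e^{\eta k-\theta(d+\ell_1)}\,\mathbb P(s_{k_J}\le d).$$
The function $f$ is bounded and continuous, so averaging over $t$ gives
$$\mathbb Ee^{\theta W(\infty)}\ge\mathbb Ef(W(\infty))\ge\tfrac14e^{\eta k-\theta(d+\ell_1)}.$$
Letting $k\to\infty$ proves the theorem. ∎

Theorem 1 shows how far the criterion of Araman and Glynn (2022) can be improved by feedback. If customers need a positive minimum time to respond, then no schedule improves on it. If they can respond quickly in the sense of (1.1), the restriction to bounded lateness disappears. The two tails of the perturbation thereby exchange roles. Stability under equal spacing is decided by the right tail. With feedback and unbounded lateness, it is decided by the behavior of $F$ near zero.

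## References

Amini, O., L. Devroye, S. Griffiths, N. Olver. 2013. On explosions in heavy-tailed branching random walks. *Annals of Probability* 41(3B) 1864–1899.

Araman, V. F., H. Chen, P. W. Glynn, L. Xia. 2022. On a single server queue fed by scheduled traffic with Pareto perturbations. *Queueing Systems* 100. arXiv:2102.07026.

Araman, V. F., P. W. Glynn. 2022. Stability of a queue fed by scheduled traffic at critical loading. arXiv:2212.04164.

Armony, M., R. Atar, H. Honnappa. 2017. Asymptotically optimal appointment schedules with customer no-shows. arXiv:1708.05920.

Lenzen, C., R. Wattenhofer. 2011. Tight bounds for parallel randomized load balancing. *Proceedings of the 43rd ACM Symposium on Theory of Computing*.

Lipscomb, N., X. Liu, V. G. Kulkarni. 2024. Asymptotically optimal appointment scheduling in the presence of patient unpunctuality. arXiv:2412.18215.

Mahes, R., M. Mandjes, M. Boon, P. Taylor. 2021. Dynamic appointment scheduling. arXiv:2103.09596.

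Pang, G., A. L. Stolyar. 2016. A service system with on-demand agent invitations. *Queueing Systems* 82.

Stolyar, A. L., Q. Wang. 2018. Exploiting random lead times for significant inventory cost savings. arXiv:1801.02646.
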